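\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\begin{document}
\title{Sharp uniqueness classes for strongly regular solutions of stochastic Riccati equations with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a solution of the matrix-valued stochastic Riccati equation with regime switching is the value of the underlying linear-quadratic control problem. The Brownian motion is one-dimensional, the coefficients are bounded and random, and no sign or convexity condition is imposed. Solutions are square integrable and strongly regular, that is, $R+D^{\top}PD$ is uniformly positive definite. Suppose that the conditional mean square oscillation of $D$ and $R$ over time $h$ is $O(\mu(h))$ for a concave modulus $\mu$, and that the $L^k$-norms of $\sup_t|P(t)|$ are $O(a_k)$ for a nondecreasing sequence $(a_k)$. If $\sum_k\mu^{-1}(c/a_k)=\infty$ for every $c>0$, then $P$ represents the value and is therefore unique. Whenever this condition fails, uniqueness fails for some two-dimensional system with nonnegative weights. For $\mu(h)=h$, which covers constant $D$ and $R$, the criterion is Carleman's condition $\sum_k1/a_k=\infty$. This condition is also exact for each individual system that has a bounded solution, $D=0$, and uniformly positive $R$ and $BB^{\top}$. In particular, finiteness of all moments does not imply uniqueness, even for constant coefficients.
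\end{abstract}

\section{Introduction}
A stochastic linear-quadratic (LQ, for short) control problem is usually solved by finding a solution of its Riccati equation and reading off the value and the optimal feedback. When the coefficients are random, this equation is a matrix-valued quadratic backward stochastic differential equation (BSDE). The method then depends on knowing which solutions of the BSDE are the right ones.

The equation goes back to Bismut \cite{Bismut}. Peng \cite{Peng} solved it under a structural restriction on the noise. For nonnegative weights with a uniformly positive control weight, Tang \cite{Tang} proved existence in general, and uniqueness among bounded nonnegative solutions. Sun, Xiong and Yong \cite{SXY} constructed a bounded solution for indefinite weights when the cost is uniformly convex. In the indefinite case the right solution cannot be selected by its sign. For scalar quadratic BSDEs with convex generators, uniqueness of unbounded solutions is known under exponential moment conditions; see Briand and Hu \cite{BH} and Delbaen, Hu and Richou \cite{DHR}. Those results do not cover the Riccati system.

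With regime switching one obtains a coupled family of such equations, called the extended stochastic Riccati equation (ESRE). Hu, Shi and Xu \cite{HSX} treated a one-dimensional state. Wen, Li, Xiong and Zhang \cite{Wen} treated a multi-dimensional state under uniform convexity. Chen and Luo \cite{CL}, whose paper is our starting point, define a solution of the ESRE to be a square integrable pair with $R+D^{\top}PD>0$. They construct one for nonnegative weights when $DR^{-1}D^{\top}$ is small, and make no uniqueness claim. Recent work concerns iteration schemes \cite{HSWZ}, jumps \cite{DWXZ} and degenerate control weights \cite{ZYM}. We know of no earlier determination of how large a solution may be before uniqueness is lost.

This paper determines that size for strongly regular solutions, in the setting of \cite{CL}: bounded random coefficients and a one-dimensional Brownian motion. The answer depends on the regularity in time of $D$ and $R$, and requires no regularity of the other coefficients. Suppose for instance that the conditional mean square oscillation of $D$ and $R$ over time $h$ is $O(h^{\gamma})$, where $0<\gamma\le1$. Then a strongly regular solution with
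\[
\sum_{k\ge1}\Big\|1+\max_i\sup_t|P(t,i)|\Big\|_{L^k}^{-1/\gamma}=\infty
\]
represents the value function. We assume neither convexity of the cost nor admissibility of the feedback. For every sequence of moment bounds that makes the series converge, we construct a counterexample. If no modulus of continuity is imposed, the construction even gives two bounded strongly regular solutions for a uniformly convex problem (Remark \ref{rem-bounded}).

To prove uniqueness we freeze $D$ and $R$ on a short interval whose length depends on the current size of $P$. On that interval we obtain a fourth moment estimate for the closed-loop state, in a norm adapted to $D$, with a constant independent of the size of $P$. The intervals are then chained as in the classical proof of T\"acklind's uniqueness theorem for the heat equation \cite{Tacklind}. The counterexamples alternate a fair gamble, as in a doubling strategy, with a phase in which the quadratic term shrinks the solution. For $D\ne0$ this phase uses a Brownian rotation, an idea borrowed from \'Emery's example on matrix-valued stochastic exponentials (see \cite[Example 2.1]{Jackson}). For $D=0$ the phenomenon is related to the non-uniqueness found by Haraux and Weissler \cite{HW} for semilinear heat equations.

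Section 2 contains the setting and the main results. Section 3 proves the uniqueness theorem, and Section 4 proves its sharpness. Section 5 deals with the optimal control.

\section{Formulation of the problem and main results}
Let $W$ be a one-dimensional standard Brownian motion with augmented filtration $\{\mathcal F^W_t\}$. Let $(q_{ij})$ be the generator of a Markov chain on $\mathcal M=\{1,\dots,\ell\}$. Given $(t,i)$, we denote by $\alpha$ such a chain, independent of $W$, with $\alpha_t=i$, and by $\{\mathcal F_s\}$ the augmented filtration of $W$ and $\alpha$. Stopping times refer to $\{\mathcal F^W_t\}$, except in localization arguments. We write
\[
\E_\sigma=\E[\,\cdot\mid\mathcal F^W_\sigma],\qquad \|\zeta\|_{p,\sigma}=(\E_\sigma|\zeta|^p)^{1/p},\qquad \|\zeta\|_p=(\E|\zeta|^p)^{1/p}.
\]
Matrices carry the operator norm $|\cdot|$, and $\mathbb S^n$ is the space of symmetric $n\times n$ matrices. The letter $K$ denotes a constant that may change from line to line.

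For $u\in\mathcal U[t,T]:=L^2_{\mathcal F}(t,T;\R^m)$, the state in $\R^n$ solves
\begin{equation}\label{state}
dX=[A(s,\alpha_s)X+B(s,\alpha_s)u]\,ds+[C(s,\alpha_s)X+D(s,\alpha_s)u]\,dW(s),\qquad X(t)=x.
\end{equation}
Suppressing the time and the regime, put
\[
g(x,u;x',u')=\la Qx,x'\ra+\la Sx,u'\ra+\la u,Sx'\ra+\la Ru,u'\ra .
\]
The cost functional is
\[
J(t,x,i;u)=\E_t\Big[\la G(\alpha_T)X(T),X(T)\ra+\int_t^Tg(X,u;X,u)\,ds\Big].
\]

\noindent\textbf{Problem (SLQ).} Given $(t,x,i)$, find a control attaining
\[
V(t,x,i):=\operatorname*{ess\,inf}_{u\in\mathcal U[t,T]}J(t,x,i;u).
\]

A \emph{modulus} is a concave increasing bijection $\mu$ of $[0,\infty)$. We use the following assumptions, each for all $i\in\mathcal M$. The first two are those of \cite{CL}.

\medskip
\noindent$(\mathscr A1)$ $A,B,C,D,Q,S,R$ are bounded and $\mathcal F^W$-progressively measurable, and $G$ is bounded and $\mathcal F^W_T$-measurable. The matrices $Q,R,G$ are symmetric.

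\smallskip
\noindent$(\mathscr A2)$ $R\ge\delta I_m$ for some $\delta>0$, $Q-S^{\top}R^{-1}S\ge0$ and $G\ge0$.

\smallskip
\noindent$(\mathscr A3)_\mu$ $D$ and $R$ have continuous paths, and there is a constant $L$ such that, for all stopping times $\sigma\le T$ and all $h>0$,
\[
\E_\sigma\sup_{\sigma\le r\le(\sigma+h)\wedge T}\big(|D(r,i)-D(\sigma,i)|^2+|R(r,i)-R(\sigma,i)|^2\big)\le L\mu(h).
\]

Constants and It\^o processes with bounded coefficients satisfy $(\mathscr A3)_\mu$ with $\mu(h)=h$. Functions of $(t,W(t))$ that are $\gamma/2$-H\"older in time and $\gamma$-H\"older in space satisfy it with $\mu(h)=h^\gamma$.

\subsection{The extended stochastic Riccati equation}
With all coefficients evaluated at $(t,i)$, the ESRE is
\begin{equation}\label{ESRE}
\left\{\begin{aligned}
dP(t,i)&=-\Big[PA+A^{\top}P+C^{\top}PC+\Lambda C+C^{\top}\Lambda+Q+\sum_{j}q_{ij}P(t,j)-\Theta^{\top}N\Theta\Big]dt+\Lambda\,dW,\\
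P(T,i)&=G(i),\qquad N(t,i)>0,\qquad i\in\mathcal M,
\end{aligned}\right.
\end{equation}
where
\[
N=R+D^{\top}PD,\qquad \Theta=-N^{-1}\big(B^{\top}P+D^{\top}PC+D^{\top}\Lambda+S\big).
\]

\begin{definition}
As in \cite{CL}, a \emph{solution} is a family $(P(i),\Lambda(i))_{i\in\mathcal M}$ of $\mathcal F^W$-adapted $\mathbb S^n$-valued processes satisfying \eqref{ESRE}, with $P(i)$ continuous and $\E[\sup_t|P(t,i)|^2+\int_0^T|\Lambda(t,i)|^2dt]<\infty$. Following \cite{SLY}, we call it \emph{strongly regular} if $N\ge\varepsilon I_m$ for some constant $\varepsilon>0$. We put
\[
\xi_t=\max_i|P(t,i)|,\qquad \xi=1+\sup_{t\le T}\xi_t .
\]
For a positive nondecreasing sequence $a=(a_k)_{k\ge1}$, the class $\mathcal C(a)$ consists of the strongly regular solutions with $\sup_k\|\xi\|_k/a_k<\infty$.
\end{definition}

\begin{remark}
Strong regularity cannot simply be dropped. Let $n=m=1$ and $D=R=1$, and let the other data vanish. If $Z\ge1$ is a continuous local martingale with $Z(0)=2$ and $Z(T)=1$, then $P=1/Z-1$ and $P=0$ are both bounded solutions. Non-uniqueness of this kind is known in mean-variance hedging; see \cite{JMSS}.
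\end{remark}

\subsection{Main results}
The condition that links the modulus to the moments is
\begin{equation}\label{crit}
\sum_{k\ge1}\mu^{-1}(c/a_k)=\infty\qquad\text{for every }c>0 .
\end{equation}
It holds for every modulus when $a$ is bounded.

\begin{theorem}\label{th-a}
Let $(\mathscr A1)$, $(\mathscr A3)_\mu$ and \eqref{crit} hold. Then every solution in $\mathcal C(a)$ satisfies
\begin{equation}\label{value}
\la P(t,i)x,x\ra=V(t,x,i)\quad\text{a.s.},\qquad (t,x,i)\in[0,T]\times\R^n\times\mathcal M.
\end{equation}
In particular, $\mathcal C(a)$ contains at most one solution. If $(\mathscr A2)$ also holds, then $P$ is bounded and nonnegative.
\end{theorem}

Condition \eqref{crit} is sharp for every modulus, already under $(\mathscr A2)$.

\begin{theorem}\label{th-b}
Suppose that \eqref{crit} fails. Let $n=2$, $m=1$ and $R=1$, and let $A,B,C,Q,S,G$ vanish. There is a bounded process $D$, independent of the regime and satisfying $(\mathscr A3)_\mu$, for which $\mathcal C(a)$ contains both the zero solution and a solution with $N\ge1/4$ and $P(0,i)<0$. The bound on $|D|$ can be taken arbitrarily small.
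\end{theorem}

For $\mu(h)=h$, the criterion is also exact for each single system in a large family.

\begin{theorem}\label{th-c}
Let $(\mathscr A1)$ hold with $D=0$, $R\ge\delta I_m$ and $BB^{\top}\ge\delta I_n$ for some $\delta>0$. Suppose that \eqref{ESRE} has a solution $(P^*,\Lambda^*)$ with $P^*$ bounded. It is the only solution in $\mathcal C(a)$ if and only if $\sum_k1/a_k=\infty$. If the series converges, then for every sufficiently large $y$ there is a solution in $\mathcal C(a)$ with $P(0,i)=P^*(0,i)-yI_n$ for all $i$.
\end{theorem}

When $D=0$, a bounded solution exists under $(\mathscr A2)$; see \cite{CL}. Theorem \ref{th-c} applies in particular to the scalar equation $dP=P^2dt+\Lambda\,dW$, $P(T)=0$.

For a strongly regular solution we have $\int_0^T|\Theta(s,i)|^2ds<\infty$ a.s. Hence \eqref{state} with $u=\Theta(s,\alpha_s)X$ has a unique continuous solution $X^*$. We write $u^*(s)=\Theta(s,\alpha_s)X^*(s)$.

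\begin{theorem}\label{th-d}
Let $(\mathscr A1)$, $(\mathscr A3)_\mu$ and \eqref{crit} hold, and let $(P,\Lambda)\in\mathcal C(a)$. Problem (SLQ) has an optimal control at $(t,x,i)$ if and only if $u^*\in\mathcal U[t,T]$, and then $u^*$ is the only one. This is the case for all $(t,x,i)$ if $P$ is bounded, in particular under $(\mathscr A2)$.
\end{theorem}

\begin{corollary}
Let $\mu(h)=h^\gamma$ with $0<\gamma\le1$. Under $(\mathscr A1)$ and $(\mathscr A3)_\mu$, there is at most one strongly regular solution such that $\E\exp(c\,\xi^{1/\gamma})<\infty$ for some $c>0$. The statement is false if $1/\gamma$ is replaced by any $\beta\in(0,1/\gamma)$.
\end{corollary}

\begin{proof}
Here \eqref{crit} reads $\sum_ka_k^{-1/\gamma}=\infty$. Moreover, $\E\exp(c\,\xi^\beta)<\infty$ for some $c>0$ if and only if $\|\xi\|_k=O(k^{1/\beta})$. Apply Theorems \ref{th-a} and \ref{th-b}.
\end{proof}

\section{Uniqueness for the ESRE with regime switching}
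In this section $(\mathscr A1)$ and $(\mathscr A3)_\mu$ hold, and $(P,\Lambda)$ is a strongly regular solution. By continuity, $N\ge\varepsilon I_m$ at all times, a.s. Constants depend only on the data and on $\varepsilon$. In particular, they do not depend on the level $y$ introduced below.

We use the following standard fact. If the coefficients of a linear SDE have $L^2(0,T)$-norms bounded uniformly in $\omega$, and the initial value is bounded, then the supremum of the solution has all moments.

\subsection{Auxiliary estimates}
Fix $K_0$ such that the conditional cost of the zero control, started from a state $z$ at any stopping time, is at most $K_0|z|^2$.

\begin{lemma}\label{le-a}
For every $u\in\mathcal U[t,T]$,
\begin{equation}\label{lower}
J(t,x,i;u)\ge\la P(t,i)x,x\ra+\varepsilon\,\E_t\int_t^T|u-\Theta(s,\alpha_s)X|^2ds .
\end{equation}
Consequently $P\le K_0I_n$ and $N\le KI_m$.
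\end{lemma}

\begin{proof}
By It\^o's formula, the process
\begin{equation}\label{square}
\la P(r,\alpha_r)X(r),X(r)\ra+\int_t^rg(X,u;X,u)\,ds-\int_t^r\la N(u-\Theta X),u-\Theta X\ra\,ds
\end{equation}
is a local martingale. If $u$ is bounded, then $\sup|X|$ has all moments. Since $\xi\in L^2$, the first two terms are then dominated by an integrable variable, and localization gives \eqref{lower}. The general case follows by truncating $u$ and applying Fatou's lemma along a subsequence. The last assertion follows by taking $u=0$.
\end{proof}

For $y\ge1$ we introduce a norm on $\R^n$ adapted to $D$:
\[
|z|_{r,i,y}^2=\min_{w\in\R^m}\big\{|w|^2+y|z-D(r,i)w|^2\big\}.
\]
Directly from the definition, for $y'\ge y$,
\begin{equation}\label{norms}
K^{-1}|z|\le|z|_{r,i,y}\le\sqrt y\,|z|,\qquad |D(r,i)w|_{r,i,y}\le|w|,\qquad |z|^2_{r,i,y'}\le\frac{y'}{y}|z|^2_{r,i,y}.
\end{equation}
In this norm $P$ is of order one as long as $\xi_r\le y$:
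\begin{equation}\label{form}
|\la P(r,i)z,z'\ra|\le K(1+\xi_r/y)\,|z|_{r,i,y}\,|z'|_{r,i,y}.
\end{equation}
Indeed, $\Pi=K_0I_n-P(r,i)$ is nonnegative, and $N\ge0$ gives $D^{\top}\Pi D\le K_0D^{\top}D+R$. Hence
\[
\la\Pi z,z\ra\le K|w|^2+2(K_0+\xi_r)|z-Dw|^2\qquad\text{for every }w.
\]
Now \eqref{form} follows from the Cauchy--Schwarz inequality for $\Pi$ and from \eqref{norms}.

In the next two lemmas we fix $y\ge1$ and a regime $i$, and write $|z|_r=|z|_{r,i,y}$. The state equation is taken with $\alpha\equiv i$, so that all processes are $\mathcal F^W$-adapted. The pair $(X,u)$, with $u=\Theta(\cdot,i)X$, is the closed-loop pair of this regime. It starts from a state $x$ that is measurable at the initial time.

\begin{lemma}\label{le-b}
There are constants $\eta\in(0,1]$ and $K$ with the following property. Let $\sigma\le\tau\le T$ be stopping times such that $\int_\sigma^\tau|\Lambda(r,i)|^2dr$ is bounded and, on $\{\sigma<\tau\}$,
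\begin{equation}\label{small}
\tau-\sigma\le\frac{\eta^2}{y},\qquad \xi_r\le y,\qquad |D(r)-D(\sigma)|^2+|R(r)-R(\sigma)|^2\le\frac{\eta^2}{y}\qquad(\sigma\le r\le\tau).
\end{equation}
If $X(\sigma)=x$, then
\[
\Big\|\Big(|X(\tau)|_\tau^2+\int_\sigma^\tau|u|^2dr\Big)^{1/2}\Big\|_{4,\sigma}\le K|x|_\sigma .
\]
The constants do not depend on the bound for $\int_\sigma^\tau|\Lambda|^2dr$.
\end{lemma}

\begin{proof}
We work on the event $\{\sigma<\tau\}\in\mathcal F^W_\sigma$, and by homogeneity we assume $|x|\le1$. Since $|\Theta|\le K(y+|\Lambda|)$, both $\sup|X|$ and $\int_\sigma^\tau|u|^2dr$ have all moments.

\smallskip
\noindent\textbf{Step 1. (Freezing the coefficients)} Let $v$ be a control such that $\int_\sigma^\tau|v|^2dr$ has all moments. Let $Y$ be its state with $Y(\sigma)=z$, and put $I(v)=\int_\sigma^\tau v\,dW$. Let $p\in\{4/3,4\}$. By the inequalities of Doob and Burkholder--Davis--Gundy, $\|I(v)\|_{p,\sigma}$ is comparable to $\|(\int_\sigma^\tau|v|^2dr)^{1/2}\|_{p,\sigma}$. The usual SDE estimate then gives
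\begin{equation}\label{sde}
\Big\|\sup_{[\sigma,\tau]}|Y|\Big\|_{p,\sigma}\le K\big(|z|+\|I(v)\|_{p,\sigma}\big).
\end{equation}
We write $Y(\tau)=z+D(\tau)I(v)+e$, where
\[
e=\int_\sigma^\tau(AY+Bv)\,dr+\int_\sigma^\tau\big(CY+(D(r)-D(\sigma))v\big)dW+(D(\sigma)-D(\tau))I(v).
\]
By \eqref{small} and \eqref{sde}, each of these terms has norm at most $K\eta y^{-1/2}(|z|+\|I(v)\|_{p,\sigma})$. Therefore
\begin{equation}\label{error}
\big\||e|_\tau\big\|_{p,\sigma}\le K\eta\big(|z|+\|I(v)\|_{p,\sigma}\big).
\end{equation}
We also have $|z|_\tau\le2|z|_\sigma$, as one sees by using at time $\tau$ the minimizer $w$ for $|z|_\sigma$.

\smallskip
\noindent\textbf{Step 2. (The Euler identity)} Now take $z=0$. By It\^o's formula and \eqref{ESRE}, the drift of $\la PX,Y\ra$ is
\[
\la N(u-\Theta X),v-\Theta Y\ra-g(X,u;Y,v)-\sum_jq_{ij}\la P(j)X,Y\ra .
\]
The first term vanishes, and everything else has all moments. Hence
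\begin{equation}\label{euler}
\E_\sigma\Big[\la P(\tau)X(\tau),Y(\tau)\ra+\int_\sigma^\tau\Big(g(X,u;Y,v)+\sum_jq_{ij}\la P(j)X,Y\ra\Big)dr\Big]=0 .
\end{equation}
Put $\mathcal E=(|x|_\sigma+\eta\|I(u)\|_{4,\sigma})\|I(v)\|_{4/3,\sigma}$. We estimate the terms of \eqref{euler}.
\begin{itemize}
\item Apply Step 1 to $X$ with $p=4$ and to $Y$ with $p=4/3$. By \eqref{form} and \eqref{error}, the terminal term equals $\E_\sigma\la(D^{\top}PD)(\tau)I(u),I(v)\ra$ up to an error $K\mathcal E$.
\item It\^o's isometry gives $\E_\sigma\int_\sigma^\tau\la R(\sigma)u,v\ra dr=\E_\sigma\la R(\sigma)I(u),I(v)\ra$. By \eqref{small}, the term containing $R$ thus equals $\E_\sigma\la R(\tau)I(u),I(v)\ra$ up to an error $K\mathcal E$.
\item The terms containing $S$ carry a factor $(\tau-\sigma)^{1/2}\le\eta$. Those containing $Q$ or $P(j)$ carry a factor $y(\tau-\sigma)\le\eta^2$. By \eqref{sde}, they are all bounded by $K\mathcal E$.
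\end{itemize}
We conclude that
\begin{equation}\label{frozen}
\big|\E_\sigma\la N(\tau)I(u),I(v)\ra\big|\le K\big(|x|_\sigma+\eta\|I(u)\|_{4,\sigma}\big)\|I(v)\|_{4/3,\sigma}.
\end{equation}

\noindent\textbf{Step 3. (Choice of the test control)} Let
\[
\zeta=|I(u)|^2I(u)-N(\tau)^{-1}\chi,\qquad \chi=\big(\E_\sigma[N(\tau)^{-1}]\big)^{-1}\E_\sigma\big[|I(u)|^2I(u)\big].
\]
This variable is $\mathcal F^W_\tau$-measurable, has all moments, and satisfies $\E_\sigma\zeta=0$. Because $W$ is one-dimensional, the martingale representation theorem gives an $\R^m$-valued $v$ with $I(v)=\zeta$. From $\varepsilon I_m\le N\le KI_m$ we get $\|\zeta\|_{4/3,\sigma}\le K\|I(u)\|^3_{4,\sigma}$. Since $\E_\sigma I(u)=0$,
\[
\E_\sigma\la N(\tau)I(u),\zeta\ra=\E_\sigma\big[|I(u)|^2\la N(\tau)I(u),I(u)\ra\big]\ge\varepsilon\|I(u)\|_{4,\sigma}^4 .
\]
So \eqref{frozen} yields $\varepsilon\|I(u)\|_{4,\sigma}\le K(|x|_\sigma+\eta\|I(u)\|_{4,\sigma})$. For small $\eta$ we obtain $\|I(u)\|_{4,\sigma}\le K|x|_\sigma$, and Step 1 completes the proof.
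\end{proof}

We now fix this $\eta$ and remove the pathwise restriction on the oscillation.

\begin{lemma}\label{le-c}
There are constants $c_0>0$ and $K$ with the following property. Let $0\le s\le s'\le T$ satisfy $y\mu(s'-s)\le c_0$. Let $\rho$ be a stopping time with values in $[s,s']$ such that $\int_s^\rho|\Lambda(r,i)|^2dr$ is bounded and $\xi_r\le y$ for $s\le r<\rho$. If $X(s)=x$, then
\[
\|M(\rho)\|_{3,s}\le K|x|_s,\qquad\text{where}\quad M(r)^2=|X(r)|_r^2+\int_s^r|u|^2dr' .
\]
Moreover, $y(s'-s)\le1$.
\end{lemma}

\begin{proof}
By concavity, $\mu(h)\ge h\mu(T)/T$ on $[0,T]$. So $y(s'-s)\le\eta^2$ if $c_0$ is small. Let $\tau_0=s$ and
\[
\tau_{j+1}=\rho\wedge\inf\big\{r\ge\tau_j:\ |D(r)-D(\tau_j)|^2+|R(r)-R(\tau_j)|^2\ge\eta^2/y\big\}.
\]
By continuity of the paths, $\tau_j=\rho$ for large $j$, a.s. Lemma \ref{le-b} and $(\mathscr A3)_\mu$ give
\[
\|M(\tau_{j+1})\|_{4,\tau_j}\le KM(\tau_j),\qquad \E_{\tau_j}\one_{\{\tau_{j+1}<\rho\}}\le Lc_0/\eta^2 .
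\]
Let $d_j=\E_s[M(\tau_j)^3\one_{\{\tau_j<\rho\}}]$. By H\"older's inequality, $d_{j+1}\le K^3(Lc_0/\eta^2)^{1/4}d_j$, which is at most $d_j/2$ for small $c_0$. Hence
\[
\E_sM(\rho)^3\le M(s)^3+\sum_{j\ge0}\E_s\big[M(\tau_{j+1})^3\one_{\{\tau_j<\rho\}}\big]\le(1+2K^3)M(s)^3. \qedhere
\]
\end{proof}

\subsection{Identification of the solution}
Lemma \ref{le-a} gives one inequality in \eqref{value}. For the other, we use the feedback until $\xi_r$ reaches a rising barrier, and then switch the control off.

\begin{proof}[Proof of Theorem \ref{th-a}]
Multiplying $a$ by a constant, we may assume that $1\le\|\xi\|_k\le a_k$ for all $k$. Fix $(t,x,i)$ with $t<T$.

\smallskip
\noindent\textbf{Step 1. (The barrier)} Let $\lambda\ge2$ be a constant to be chosen, and put $y_k=\lambda a_k$. For an integer $k_0\ge1$ define
\[
t_{k_0}=t,\qquad t_{k+1}=T\wedge\big(t_k+\mu^{-1}(c_0/y_k)\big).
\]
By \eqref{crit}, there is a first index $k_1$ with $t_{k_1}=T$. Put $y(r)=y_k$ for $r\in[t_k,t_{k+1})$. For $\kappa>0$ let
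\[
\rho=T\wedge\inf\Big\{r\in[t,T):\ \xi_r\ge y(r)\ \text{ or }\ \sum_j\int_t^r|\Lambda(s,j)|^2ds\ge\kappa\Big\}.
\]
The control $u^\rho=u^*\one_{[t,\rho)}$ belongs to $\mathcal U[t,T]$, and its state has all moments. Use \eqref{square} up to time $\rho$, and the definition of $K_0$ afterwards. This gives
\begin{equation}\label{gap}
0\le J(t,x,i;u^\rho)-\la P(t,i)x,x\ra\le\E_t\Big[\big\la(K_0I_n-P(\rho,\alpha_\rho))X^*(\rho),X^*(\rho)\big\ra\one_{\{\rho<T\}}\Big].
\end{equation}

\noindent\textbf{Step 2. (Growth of the closed-loop state)} We take third moments in $W$, but only second moments in $\alpha$. Let $\E^W$ and $\E^\alpha$ denote integration over these two independent processes. For $k_0\le k<k_1$ put
\[
M_k(r)^2=|X^*(r)|^2_{r,\alpha_r,y_k}+\int_t^r|u^*|^2ds,\qquad
b_k=\Big(\E^W\big[M_k(\rho\wedge t_{k+1})^3\one_{\{\rho\ge t_k\}}\big]\Big)^{1/3}.
\]
Fix a path of $\alpha$, and let $\nu_k$ be its number of jumps in $(t_k,t_{k+1}]$. Note that $\rho$ does not depend on this path. On each subinterval $[s,s']$ between jumps, Lemma \ref{le-c} applies with the stopping time $(\rho\vee s)\wedge s'$. At a jump, $M_k^2$ is multiplied by at most $Ky_k$, by \eqref{norms}. The same inequalities give
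\[
M_k(t_k)^2\le(y_k/y_{k-1})M_{k-1}(t_k)^2\quad(k>k_0),\qquad M_{k_0}(t)^2\le y_{k_0}|x|^2 .
\]
By induction, with $K\ge1$,
\[
b_k^2\le y_k|x|^2\prod_{j=k_0}^kK(Ky_j)^{\nu_j}.
\]
By uniformization, the jumps of $\alpha$ may be taken among those of a Poisson process of rate $\bar q=\max_j|q_{jj}|$. Since $y_j(t_{j+1}-t_j)\le1$, we get
\[
\E^\alpha\prod_{j=k_0}^k(Ky_j)^{\nu_j}\le\prod_{j=k_0}^k\exp\big(\bar qKy_j(t_{j+1}-t_j)\big)\le e^{\bar qKk}.
\]
Thus there is a constant $K_1\ge1$, independent of $\lambda$, $k_0$ and $\kappa$, such that
\begin{equation}\label{growth}
\E^\alpha b_k^2\le K_1^{k}\,y_k|x|^2 .
\end{equation}

\noindent\textbf{Step 3. (The cost of switching off)} Let $E_k=\{t_k\le\rho<t_{k+1}\}$. By \eqref{form}, H\"older's inequality under $\E^W$, and \eqref{growth}, the expectation of the right side of \eqref{gap} is at most
\[
K\sum_{k=k_0}^{k_1-1}\E\big[(1+\xi/y_k)M_k(\rho)^2\one_{E_k}\big]\le K|x|^2\sum_{k=k_0}^{k_1-1}K_1^k\big\|(y_k+\xi)\one_{E_k}\big\|_3 .
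\]
On $E_k$, either $\xi\ge y_k$ or $\sum_j\int_0^T|\Lambda(s,j)|^2ds\ge\kappa$. The second event has probability tending to zero as $\kappa\to\infty$. The first has probability at most $(a_k/y_k)^k=\lambda^{-k}$. Therefore
\[
\limsup_{\kappa\to\infty}\big\|(y_k+\xi)\one_{E_k}\big\|_3\le2\big\|\xi\one_{\{\xi\ge y_k\}}\big\|_3\le2a_6\lambda^{-k/6}.
\]
Choose $\lambda=(2K_1)^6$. Then
\begin{equation}\label{limit}
\limsup_{\kappa\to\infty}\E\big[J(t,x,i;u^\rho)-\la P(t,i)x,x\ra\big]\le Ka_6|x|^22^{-k_0},\qquad
\limsup_{\kappa\to\infty}\Prob(\rho<T)\le2^{-k_0}.
\end{equation}
We have $\la P(t,i)x,x\ra\le V(t,x,i)\le J(t,x,i;u^\rho)$, and $k_0$ is arbitrary. This proves \eqref{value}.

The value function determines the continuous process $P$, and $P$ determines $\Lambda$. Under $(\mathscr A2)$ we have $V\ge0$, so that $0\le P\le K_0I_n$.
\end{proof}

\section{Non-uniqueness for the ESRE}
Both constructions run in cycles $j=1,2,\dots$ on consecutive deterministic time intervals. During cycle $j$, the difference $\Delta$ of two solutions has size $y_j$. Each cycle contains a gamble that sends $\Delta$ to zero with probability at least $3/4$. If this happens, $\Delta$ stays at zero and no further cycle is entered.

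\subsection{Choice of the levels}
\begin{lemma}\label{le-d}
Suppose that \eqref{crit} fails. For $\lambda>0$ put $y_j=\lambda\inf_{k\ge1}a_k2^{j/k}$. Then $\lambda a_1\le y_j\le y_{j+1}\le2y_j$, and
\[
\sum_{j\ge1}\mu^{-1}(1/y_j)\longrightarrow0\qquad\text{as }\lambda\to\infty .
\]
If $\mathcal J$ is a random positive integer with $\Prob(\mathcal J\ge j)\le4^{1-j}$, then $\|y_{\mathcal J}\|_k\le4\lambda a_k$ for all $k$. Also, $\sum_j4^{-j}y_j^2<\infty$.
\end{lemma}

\begin{proof}
The first inequalities are clear. Choose $c>0$ such that the nonincreasing sequence $d_k=\mu^{-1}(c/a_k)$ is summable. By convexity, $\mu^{-1}(\theta z)\le\theta\mu^{-1}(z)$ for $0\le\theta\le1$. So, for $\lambda c\ge1$,
\[
\mu^{-1}(1/y_j)\le\frac1{\lambda c}\sup_k2^{-j/k}d_k\le\frac1{\lambda c}\sum_{l\ge0}2^{-j/2^{l+1}}d_{2^l}.
\]
The sum over $j$ is at most $K(\lambda c)^{-1}\sum_l2^ld_{2^l}$, and the last series converges by Cauchy's condensation test. Finally, $y_j^k\le(\lambda a_k)^k2^j$ gives $\sum_j4^{1-j}y_j^k\le4(\lambda a_k)^k$. This proves the last two assertions.
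\end{proof}

\subsection{Control in the diffusion}
\begin{proof}[Proof of Theorem \ref{th-b}]
We seek a solution independent of the regime, so that the coupling term vanishes. For $\Delta=-P$ and $\Gamma=-\Lambda$, equation \eqref{ESRE} becomes
\begin{equation}\label{rot-eq}
d\Delta=-\frac{\Gamma DD^{\top}\Gamma}{1-D^{\top}\Delta D}\,dt+\Gamma\,dW,\qquad\Delta(T)=0 .
\end{equation}
We construct $D$ and $\Delta$ together.

\smallskip
\noindent\textbf{Step 1. (A shrinking rotation)} Let $d\theta=\beta\,dW$ for a constant $\beta$. Put $e=(\cos\theta,\sin\theta)^{\top}$ and $f=(-\sin\theta,\cos\theta)^{\top}$. Then
\[
d(ee^{\top})=\beta^2(ff^{\top}-ee^{\top})\,dt+\beta(ef^{\top}+fe^{\top})\,dW .
\]
Let $\varphi>0$ satisfy $\varphi'=-\beta^2\varphi$, and put
\begin{equation}\label{rot}
\Delta=\varphi\,(I_2+ee^{\top}),\qquad D=\sqrt{\frac{3}{4\varphi}}\;f .
\end{equation}
Since $I_2=ee^{\top}+ff^{\top}$, we find
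\[
d\Delta=-3\beta^2\varphi\,ee^{\top}dt+\Gamma\,dW,\qquad \Gamma=\beta\varphi\,(ef^{\top}+fe^{\top}).
\]
Moreover, $D^{\top}\Delta D=3/4$ and $\Gamma DD^{\top}\Gamma=\frac34\beta^2\varphi\,ee^{\top}$. So the differential equation in \eqref{rot-eq} holds with $N=1/4$. Both eigenvalues of $\Delta$ decrease deterministically.

\smallskip
\noindent\textbf{Step 2. (The cycles)} Take $y_j$ from Lemma \ref{le-d} and put $h_j=\mu^{-1}(1/y_j)$. Let $\lambda$ be so large that $4\sum_jh_j\le T$. Cycle $j$ starts from $D=0$ and $\Delta=y_j(I_2+ee^{\top})$, where $e$ is a unit vector known at that time. The first cycle starts at time $0$ with $e=(1,0)^{\top}$. Each cycle has four phases of length $h_j$.
\begin{enumerate}
\item Let $H_j$ be an event of probability $1/4$ determined by the increment of $W$ over this phase. Put $D=0$ and $\Delta(t)=4y_j\E_t[\one_{H_j}](I_2+ee^{\top})$. If $H_j$ does not occur, put $\Delta=\Gamma=0$ and $D=0$ from the end of this phase until $T$.
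\item Keep $\Delta=4y_j(I_2+ee^{\top})$ and $\Gamma=0$. Move $D$ linearly from $0$ to $(3/(16y_j))^{1/2}f$.
\item Use \eqref{rot} with $\beta^2h_j=\log(4y_j/y_{j+1})\in[\log2,\log4]$, so that $\varphi$ decreases from $4y_j$ to $y_{j+1}$.
\item Keep $\Delta$ constant and $\Gamma=0$. Move $D$ linearly to $0$.
\end{enumerate}
In every phase the differential equation in \eqref{rot-eq} holds, and $N\ge1/4$.

Let $\mathcal J$ be the last cycle entered. Then $\Prob(\mathcal J\ge j)=4^{1-j}$, so $\mathcal J<\infty$ a.s. It follows that $D$ and $\Delta$ are continuous and that $\Delta(T)=0$. Since $\sup_t|\Delta|\le8y_{\mathcal J}$, Lemma \ref{le-d} gives $\|\xi\|_k=O(a_k)$. It also gives
\[
\E\int_0^T|\Gamma|^2dt\le K\sum_j4^{1-j}y_j^2<\infty .
\]
So we have a solution in $\mathcal C(a)$ with $P(0)<0$. Moreover, $|D|^2\le1/y_1$, which is small for large $\lambda$.

\smallskip
\noindent\textbf{Step 3. (The modulus of $D$)} On cycle $j$, the process $D$ is an It\^o process that vanishes at both ends. Because $1/y_j=\mu(h_j)$, the squares of its size, its diffusion coefficient and its drift are at most
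\[
K\mu(h_j),\qquad K\mu(h_j)/h_j,\qquad K\mu(h_j)/h_j^2,
\]
respectively. Given $h>0$, write $D=D'+D''$, where $D'$ collects the cycles with $h_j\le h$. Then $|D'|^2\le K\mu(h)$. Since $\mu(h)/h$ is nonincreasing, $D''$ is an It\^o process whose squared diffusion coefficient is at most $K\mu(h)/h$ and whose squared drift is at most $K\mu(h)/h^2$. Doob's inequality now gives $(\mathscr A3)_\mu$.
\end{proof}

\begin{remark}\label{rem-bounded}
Run Steps 1 and 2 with a constant level $y_j=y$ and with $h_j=2^{-j}T/4$. Then $D$ has continuous paths, but no uniform modulus, and $|D|^2\le1/y$. The nonzero solution now has bounded $P$, square integrable $\Lambda$, and $N\ge1/4$, although the cost is just $\E\int_0^T|u|^2dt$. So uniform convexity and smallness of $DR^{-1}D^{\top}$ do not give uniqueness among bounded strongly regular solutions. In particular, the uniqueness assertion in Theorem 3.1 of the arXiv version of \cite{Wen} needs a further restriction, for instance to the solution that represents the value. The example does not affect the existence assertion there. For the ESRE, Theorem \ref{th-a} restores uniqueness among bounded strongly regular solutions under $(\mathscr A3)_\mu$, for any modulus $\mu$.
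\end{remark}

\subsection{Control in the drift}
\begin{proof}[Proof of Theorem \ref{th-c}]
Since $D=0$, replacing $(B,S,R)$ by $(BR^{-1/2},R^{-1/2}S,I_m)$ leaves \eqref{ESRE} unchanged. After this replacement, $(\mathscr A3)_\mu$ holds with $\mu(h)=h$. So Theorem \ref{th-a} gives uniqueness when $\sum_k1/a_k=\infty$.

Now let $\sum_k1/a_k<\infty$. Put $F=BR^{-1}B^{\top}$, and choose $b\in(0,1]$ with $bI_n\le F\le b^{-1}I_n$. The pair $(P^*-\Delta,\Lambda^*-\Gamma)$ satisfies \eqref{ESRE} if and only if $\Delta(T,i)=0$ and
\begin{equation}\label{diff}
d\Delta(i)=-\big[\Delta(i)F(i)\Delta(i)+\mathcal L_i(t,\Delta,\Gamma)\big]dt+\Gamma(i)\,dW
\end{equation}
for all $i$. Here, with $\widehat A=A-BR^{-1}(B^{\top}P^*+S)$,
\[
\mathcal L_i=\Delta(i)\widehat A+\widehat A^{\top}\Delta(i)+C^{\top}\Delta(i)C+\Gamma(i)C+C^{\top}\Gamma(i)+\sum_jq_{ij}\Delta(j).
\]
This map is linear with bounded coefficients. Families indexed by $\mathcal M$ carry the maximum norm.

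Take $y_j$ from Lemma \ref{le-d} with $\mu(h)=h$. Let $\lambda$ be large, so that in particular $2\sum_j1/y_j\le T$. Start from $\Delta(0,i)=y_1I_n$. We describe cycle $j$, writing $y=y_j$ and assuming that it starts with
\begin{equation}\label{start}
yI_n\le\Delta(i)\le24b^{-2}yI_n,\qquad i\in\mathcal M .
\end{equation}

\noindent\textbf{Step 1. (Decay)} For a time $1/y$, put $\Gamma=0$ and solve \eqref{diff} forward as an ordinary differential equation. The matrices $U(i)=y\Delta(i)^{-1}$ start between $(b^2/24)I_n$ and $I_n$, and satisfy
\[
\frac{d}{dt}U(i)=yF(i)+U(i)\,\mathcal L_i(t,U^{-1},0)\,U(i).
\]
While all $U(i)$ stay between $(b^2/48)I_n$ and $(3/b)I_n$, the last term is bounded by a constant independent of $y$. Its integral is then at most $b^2/100$, provided $\lambda$ is large. So the $U(i)$ do stay in this range, and at the end $U(i)\ge bI_n$. Thus $|\Delta|\le48b^{-2}y$ throughout, and at the final time $\sigma$ of this phase
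\begin{equation}\label{middle}
(b/3)\,yI_n\le\Delta(\sigma,i)\le b^{-1}yI_n .
\end{equation}

\noindent\textbf{Step 2. (Gamble)} Modify the quadratic term of \eqref{diff} outside $\{|\Delta|\le48b^{-2}y\}$ so that the generator becomes globally Lipschitz. Let $p=b/12$ and $0<h\le1/y$. Let $H_j$ be an event of probability $p$ determined by $W(\sigma+h)-W(\sigma)$.

For a bounded $\mathcal F^W_\sigma$-measurable $Z$ with values in $(\mathbb S^n)^\ell$, let $(\Delta^Z,\Gamma^Z)$ solve the modified BSDE on $[\sigma,\sigma+h]$ with terminal value $Z\one_{H_j}$. Note that $\Delta^0=0$. For small $h$, the standard conditional $L^2$ estimate for Lipschitz BSDEs and the Cauchy--Schwarz inequality give
\begin{equation}\label{near}
\big|\Delta^Z(t)-\Delta^{Z'}(t)-(Z-Z')\E_t\one_{H_j}\big|\le K_y\sqrt h\,\|Z-Z'\|_\infty,\qquad
\E_\sigma\int_\sigma^{\sigma+h}|\Gamma^Z|^2dt\le K|Z|^2 .
\end{equation}
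Here $K_y$ may depend on $y$, but $K$ does not. Choose $h$ such that also $K_y\sqrt h\le b^3/144$, which is at most $p/2$. Then
\[
Z\longmapsto p^{-1}\big(\Delta(\sigma)-\Delta^Z(\sigma)+pZ\big)
\]
is a contraction in $L^\infty$ with constant at most $1/2$. Its fixed point satisfies $\Delta^Z(\sigma)=\Delta(\sigma)$, and it vanishes on the event where the cycle was not entered. By \eqref{middle} and \eqref{near},
\[
\|Z\|_\infty\le2p^{-1}b^{-1}y=24b^{-2}y,\qquad |pZ-\Delta(\sigma)|\le by/6,\qquad|\Delta^Z|\le48b^{-2}y .
\]
The last bound shows that $\Delta^Z$ solves the unmodified equation \eqref{diff}. We continue $\Delta$ by $\Delta^Z$.

If $H_j$ does not occur, then $\Delta(\sigma+h)=0$, and we keep $\Delta=\Gamma=0$ until $T$. If $H_j$ occurs, then \eqref{middle} gives
\[
2yI_n\le\Delta(\sigma+h,i)=Z(i)\le24b^{-2}yI_n .
\]
Since $y_j\le y_{j+1}\le2y_j$, this implies \eqref{start} for cycle $j+1$.

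\smallskip
\noindent\textbf{Step 3. (Integrability)} The last cycle entered, $\mathcal J$, satisfies $\Prob(\mathcal J\ge j)=p^{j-1}\le4^{1-j}$. Hence $\Delta(T)=0$ a.s., and
\[
\sup_t|\Delta|\le48b^{-2}y_{\mathcal J},\qquad \E\int_0^T|\Gamma|^2dt\le K\sum_j4^{-j}y_j^2 .
\]
By Lemma \ref{le-d}, $(P^*-\Delta,\Lambda^*-\Gamma)\in\mathcal C(a)$. As $\lambda$ varies, $y_1$ takes every sufficiently large value.
\end{proof}

\section{Optimal control of Problem (SLQ)}
\begin{proof}[Proof of Theorem \ref{th-d}]
\textbf{Step 1. (Characterization of the optimal control)} If $u$ is optimal, then \eqref{value} and \eqref{lower} give $u=\Theta X$. Hence $u=u^*$.

Conversely, suppose that $u^*\in\mathcal U[t,T]$. By \eqref{limit}, there are stopping times $\rho_l$ such that $\Prob(\rho_l<T)\to0$ and $J(t,x,i;u^{\rho_l})\to V(t,x,i)$ in $L^1$. By dominated convergence, $u^{\rho_l}\to u^*$ in $\mathcal U[t,T]$. Since $J$ is continuous from $\mathcal U[t,T]$ to $L^1$, the control $u^*$ is optimal.

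\smallskip
\noindent\textbf{Step 2. (Admissibility for bounded $P$)} Run the proof of Theorem \ref{th-a} with $a_k=\|\xi\|_\infty$ and $k_0=1$. The barrier is never reached, so $\rho\uparrow T$ as $\kappa\to\infty$. By \eqref{growth},
\[
\E\int_t^\rho|u^*|^2ds\le\sum_{k=1}^{k_1-1}\E^\alpha b_k^2\le|x|^2\sum_{k=1}^{k_1-1}K_1^ky_k .
\]
The right side does not depend on $\kappa$. By monotone convergence, $u^*\in\mathcal U[t,T]$. Under $(\mathscr A2)$, $P$ is bounded by Theorem \ref{th-a}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bismut} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.
\bibitem{BH} P. Briand and Y. Hu, Quadratic BSDEs with convex generators and unbounded terminal conditions, \emph{Probab. Theory Related Fields} 141 (2008), 543--567.
\bibitem{CL} Y. Chen and P. Luo, Stochastic linear-quadratic optimal control problems with multi-dimensional state and non-Markovian regime switching, arXiv preprint, March 2023.
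\bibitem{DHR} F. Delbaen, Y. Hu and A. Richou, On the uniqueness of solutions to quadratic BSDEs with convex generators and unbounded terminal conditions, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 47 (2011), 559--574.
\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach, arXiv:2605.13204.
\bibitem{HW} A. Haraux and F. B. Weissler, Non-uniqueness for a semilinear initial value problem, \emph{Indiana Univ. Math. J.} 31 (1982), 167--189.
\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Constrained stochastic LQ control with regime switching and application to portfolio selection, \emph{Ann. Appl. Probab.} 32 (2022), 426--460.
\bibitem{HSWZ} Z. Huang, G. Shao, L. Wang and Q. Zhang, A two-sided monotone iteration for extended stochastic Riccati equations: Convergence and stability, arXiv:2608.07977.
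\bibitem{Jackson} J. Jackson, The reverse H\"older inequality for matrix-valued stochastic exponentials and applications to quadratic BSDE systems, arXiv:2202.13886.
\bibitem{JMSS} M. Jeanblanc, M. Mania, M. Santacroce and M. Schweizer, Mean-variance hedging via stochastic control and BSDEs for general semimartingales, \emph{Ann. Appl. Probab.} 22 (2012), 2388--2428.
\bibitem{Peng} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations, \emph{SIAM J. Control Optim.} 30 (1992), 284--304.
\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.
\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31 (2021), 460--499.
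\bibitem{Tacklind} S. T\"acklind, Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique, \emph{Nova Acta Soc. Sci. Upsal.} (4) 10 (1936), 1--57.
\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: Linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.
\bibitem{Wen} J. Wen, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic optimal control problems with random coefficients and Markovian regime switching system, arXiv:2202.04880.
\bibitem{ZYM} F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.
\end{thebibliography}
\end{document}
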